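# How Much Must Budgets Be Overstated for a Second-Price Position Auction to Be Stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Díaz, Giotis, Kirousis, Markakis and Serna introduced the best offer auction, a budget-aware variant of the Generalized Second Price auction. They constructed envy-free pure Nash equilibria in which the players declare false budgets. We ask how false these declarations must be. Suppose that budgets are distinct and that each player may declare at most $\lambda>1$ times his budget. Let $\Delta_t$ be the gap between the click-through rates of slots $t$ and $t+1$. With $k\ge3$ slots, every instance has an envy-free equilibrium if and only if
$$\lambda\ \ge\ 1+\max_{t\le k-2}\Delta_t/\Delta_{t+1}.$$
If envy is tolerated, an explicit smaller factor suffices. With at most four slots any $\lambda>1$ then guarantees a pure equilibrium, whereas with five or more no fixed $\lambda$ works for all click-through rates. We also show that the budget-conscious by bid auction of the same authors can lack pure equilibria even when declarations are unrestricted.

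## 1 Introduction

An advertiser in a sponsored search auction states two numbers: what he will pay for a click, and what he will spend in total. The classical analysis of the Generalized Second Price (GSP) auction uses only the first. Díaz et al. [8] examined several ways of using the second as well. In their *best offer* auction, the two numbers determine a monetary offer for each slot, and the slots are sold from the top down at the second-highest offer.

The equilibria constructed in [8] have a peculiar feature. Each winner below the top declares, as his budget, the price of the slot above his own. This may be far more money than he has. A platform that asks for a deposit or sets a credit limit can rule out such bids. Between freely declared budgets and public ones, the two cases considered in [8], there is therefore a quantitative question: *how much credit must the auctioneer extend for the auction to be stable?*

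**Our contribution.** We call the largest ratio of a declared budget to a true one the *leverage* of a bid profile. As in [8], we consider pure strategies, complete information and distinct budgets.

Our main result determines, for every vector of click-through rates, exactly which leverage bounds $\lambda>1$ guarantee an envy-free equilibrium of the best offer auction (Theorem 1). With at least three slots, the threshold is $2$ for equally spaced rates, $1+1/q$ for rates $q^t$, and $4$ for rates $1/t$. It does not depend on the size of the values or budgets. If the values are also distinct, no player needs to understate his budget. The need to overstate comes from the two-number bidding language: if players could name a separate offer for every slot, any $\lambda>1$ would do.

For Nash equilibria that need not be envy-free we give a smaller sufficient leverage, under which any $\lambda>1$ is enough for up to four slots (Theorem 2). For each number of slots from five on, and each value above $1$ of this bound, there are click-through rates for which the bound is arbitrarily close to necessary (Theorem 3). We do not determine this second threshold for each individual vector of rates.

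Finally, we ask the same question of the other auction stated in [8] to be stable, the budget-conscious by bid auction. Contrary to that statement, no leverage guarantees an equilibrium there (Theorem 4).

### 1.1 Related work

Envy-free equilibria of GSP without budgets are due to Varian [14] and Edelman et al. [11]. The closest work to ours is [8], whose statements we cite from the arXiv version. From it we take the mechanisms and the idea of using a budget-bid to price the slot above. It gives no bound on the size of the misreports.

Envy-free outcomes with budgets were constructed by Ashlagi et al. [2], and further studied by Dütting et al. [10] and by Tang and Zhang [13]. Their existence is not our contribution. We derive it again because we need an outcome in which every price is determined by a player placed lower. The derivation uses the stability notion of Aggarwal et al. [1], an ascending process in the style of Demange et al. [7], and a price-lowering argument in the style of Demange and Gale [6].

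Welfare guarantees for second-price auctions with budgets commonly assume that players do not overbid; see Azar et al. [3], Voudouris [15] and Kroll et al. [12]. Bhawalkar and Roughgarden [4] measured overbidding by a factor, in a welfare analysis without budgets. Our concern is the factor needed for equilibria to exist at all. The use of a bond to prevent overstated budgets appears in Che and Gale [5]. The effect of a restricted bidding language on the equilibria of position auctions was studied by Dütting et al. [9].

## 2 Preliminaries

There are $k$ slots with click-through rates $\theta_1>\dots>\theta_k>0$. Slots with smaller indices are *higher*. We put $\theta_t=0$ for $t>k$ and $\Delta_t=\theta_t-\theta_{t+1}$.

An *instance* consists of $n\ge k$ players with values per click $v_i>0$ and pairwise distinct budgets $B_i>0$. Prices are total amounts unless we say otherwise. A player who receives slot $t$ at price $P$ has utility $\theta_tv_i-P$ if $P\le B_i$, and $-\infty$ otherwise. A player without a slot has utility $0$.

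### 2.1 Second-price auctions and leverage

Player $i$ submits a *value-bid* $b_i\ge0$ and a *budget-bid* $g_i\ge0$. Ties are broken by a fixed order of the players, and our results hold for every such order.

**Definition 1 (Best offer [8]).** The *offer* of player $i$ for slot $t$ is $o_i(t)=\min\{\theta_tb_i,g_i\}$. For $t=1,\dots,k$ in turn, slot $t$ goes to the unassigned player with the largest offer for it. He pays the largest offer for it among the other unassigned players, or $0$ if there are none.

For $s<t$, offers satisfy
$$o_i(t)\le o_i(s)\le(\theta_s/\theta_t)\,o_i(t).\tag{1}$$
The *flat bid* $g$ is the pair $(g/\theta_k,g)$. It offers $g$ for every slot.

**Definition 2 (Budget-conscious by bid [8]).** The players are sorted by decreasing value-bid. In this order, each player $i$ takes the highest free slot $t$ with $\theta_tb_i\le g_i$, if there is one. His price per click is the next value-bid in the order, or $0$ if he is last.

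**Definition 3 (Leverage).** The *leverage* of a bid profile is $\max_i g_i/B_i$.

### 2.2 Equilibria and envy-free assignments

A bid profile is a *Nash equilibrium* if no player gains by changing his bids. The equilibria we construct withstand all deviations, of any leverage. Our negative results for the best offer auction use only deviations that declare the true budget. It is therefore immaterial whether a limit on leverage also binds a deviating player.

An *assignment* gives each slot $t$ to a different player at a price $P_t\ge0$. When constructing one, we number the players so that player $t$ holds slot $t$. The players $i>k$ are *losers*, and we give them dummy positions with $\theta_i=P_i=0$. The word *slot* always refers to an index $t\le k$. Write
$$u_i=\theta_iv_i-P_i,\qquad \ell_i(t)=\theta_tv_i-u_i .$$
Thus $\ell_i(t)$ is the price at which $i$ would be indifferent to moving to position $t$, budget aside. It is an affine function of $\theta_t$ with slope $v_i$, and $\ell_i(i)=P_i$.

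**Definition 4 (Envy-free).** An assignment is *envy-free* if every player $i$ has $P_i\le B_i$ and $u_i\ge0$, and $\ell_i(t)\le P_t$ for every slot $t$ with $P_t\le B_i$. An *envy-free equilibrium* is a Nash equilibrium that produces such an assignment.

In an envy-free assignment $P_1>\dots>P_k$, since otherwise some player would envy the slot just above his own.

The next lemma will be used to verify all our equilibria. The maximum of an empty set is $0$.

**Lemma 1.** *Suppose that an assignment and a profile of offers satisfy*
$$o_t(t)>P_t=\max_{i>t}o_i(t)\quad\text{for every slot }t.\tag{2}$$
*Then the best offer auction produces this assignment. If player $i$ deviates and wins slot $t$, he pays $o_t(t)$ when $t<i$, and at least $P_t$ when $t\ge i$. In particular, if the assignment is envy-free, the profile is a Nash equilibrium.*

*Proof.* The first statement follows by induction on the slots. If $i$ deviates and wins slot $t$, the higher slots are allocated as they would be in his absence. For $t\le i$ they go to players $1,\dots,t-1$, which gives the stated prices.

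Let $t>i$. We claim that for $i\le r\le t$, the rivals of $i$ when slot $r$ is sold are the players $r,\dots,n$ with one of them missing. This holds for $r=i$. For $r<t$, if player $r$ is present he wins slot $r$, and otherwise one of $r+1,\dots,n$ wins it. Either way the claim passes to $r+1$. So at slot $t$ either player $t$ is present or all of $t+1,\dots,n$ are, and the price is at least $P_t$. ∎

## 3 Envy-Free Equilibria of the Best Offer Auction

Define
$$\rho(\theta)=1+\max_{1\le t\le k-2}\frac{\Delta_t}{\Delta_{t+1}}.$$

**Theorem 1.** *Fix click-through rates $\theta$ and a number $\lambda>1$. The best offer auction has an envy-free equilibrium of leverage at most $\lambda$ in every instance if and only if $\lambda\ge\rho(\theta)$.*

Lemmas 2 and 3 select a suitable assignment, Lemma 4 realizes it, and Lemma 5 gives the converse.

Given *caps* $C_1,\dots,C_n>0$ and an assignment, put $w_i(t)=\min\{C_i,\ell_i(t)\}$. Call the assignment *$C$-stable* if $P_i\le C_i$, $u_i\ge0$ and $w_i(t)\le P_t$ for all players $i$ and slots $t$. In such an assignment, a player $j\ne t$ *supports* slot $t$ if $w_j(t)=P_t$. Equivalently, $C_j\ge P_t$ and $\ell_j(t)\ge P_t$.

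**Lemma 2.** *For any caps there is a $C$-stable assignment with $P_1\ge\dots\ge P_k$ and*
$$P_t=\max_{j>t}w_j(t)\quad\text{for every slot }t.\tag{3}$$

*Proof.* We first show that $C$-stable assignments exist. Fix $\delta>0$ and start with all slots free. A free slot has asking price $0$, and an occupied slot has asking price $\delta$ above its holder's price. Repeatedly pick an unassigned player $i$ who has not retired. Among the slots with asking price at most $C_i$, he takes one that maximizes $\theta_tv_i$ minus the asking price, paying that price and displacing any holder. If no such slot gives a positive amount, he retires instead.

Asking prices are bounded, and each step raises one by $\delta$ or retires a player, so the process ends. Nobody retires while a slot is free, so all slots end up occupied. Since asking prices never fall, each player's last choice shows that $w_i(t)\le P_t+\delta$ at the end. Letting $\delta\to0$ along a subsequence with a constant allocation and convergent prices gives a $C$-stable assignment.

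The $C$-stable assignments form a compact set. Choose one that maximizes $\sum_iu_i$. For $t\ge i$ we have $\ell_i(t)\le P_i\le C_i$, and therefore
$$\ell_i(t)\le P_t\quad\text{for all positions }t\ge i.\tag{4}$$
For dummy positions this just says $u_i\ge0$. Also, for each slot $t<n$,
$$P_t\ge w_{t+1}(t)=\min\{C_{t+1},\,P_{t+1}+\Delta_tv_{t+1}\},$$
so $P_t\ge P_{t+1}$ and $P_t>0$.

*Claim. Every nonempty set $R$ of slots with positive prices contains a slot supported by a player outside $R$.*

Suppose not, and take a counterexample $R$ that is minimal under inclusion. Draw an arc $t\to j$ whenever $j$ supports $t\in R$. No arc leaves $R$, and by minimality $R$ is strongly connected.

If some arc $t\to j$ has $\ell_j(t)>P_t$, take a simple cycle through it. Move every player on the cycle to the slot he supports along the cycle, keeping the prices. All payments respect the caps, no utility falls, and one rises. No $w_i(\cdot)$ increases, so the new assignment is $C$-stable. This contradicts maximality.

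Otherwise, $t\in R$ and $w_j(t)=P_t$ imply $j\in R$ and $\ell_j(t)=P_t$. Lower all prices in $R$ by the same small amount. For the pairs just described, $\ell_j(t)$ falls by that amount too. The other constraints $w_j(t)\le P_t$ with $t\in R$ had slack, and no $w_i(\cdot)$ increases. The assignment stays $C$-stable and the total utility rises, again a contradiction. This proves the claim.

If $n=k$, the claim shows that the prices cannot all be positive. Hence $P_k=0$, which is (3) for $t=k=n$.

Now fix a slot $t<n$. Put
$$\alpha=\max_{j>t}\frac{P_t-P_j}{\theta_t-\theta_j},\qquad h(x)=P_t+\alpha(\theta_x-\theta_t).$$
Then $P_j\ge h(j)$ for all $j>t$, with equality for some $j^*>t$. Let $a\le t$ be the smallest index such that $P_x\ge h(x)$ for all $a\le x\le t$. By the claim, some slot $x\in\{a,\dots,t\}$ is supported by a player $j\notin\{a,\dots,t\}$. The function $\ell_j-h$ is affine in the click-through rate and is nonnegative at $x$.

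Suppose that $j<a$. By (4), $\ell_j-h$ is nonpositive at $j^*$. As $\theta_{j^*}<\theta_x<\theta_{a-1}$, it is nonnegative at $a-1$. Using (4) again, $P_{a-1}\ge\ell_j(a-1)\ge h(a-1)$, contrary to the choice of $a$.

So $j>t$. Then $\ell_j-h$ is nonnegative at both $x$ and $j$, and hence at $t$. Thus $\ell_j(t)\ge P_t$. Also $C_j\ge P_x\ge P_t$, so $j$ supports $t$. ∎

Taking $C_i=B_i$ would leave a player free to envy a slot priced exactly at his budget. A perturbation removes this problem.

**Lemma 3.** *For every instance and every $\lambda>1$ there are caps with $B_i<C_i\le\lambda B_i$ for which the assignment of Lemma 2 is envy-free. Moreover, no cap equals a number of the form $\theta_tv_j$.*

*Proof.* Let $\mathcal E_t$ be the finite set of numbers $e+\sum_{x=t}^k\Delta_xy_x$, where $e\in\{0,B_1,\dots,B_n\}$ and each $y_x\in\{0,v_1,\dots,v_n\}$. The set $\mathcal E_1$ contains every $\mathcal E_t$, every budget and every $\theta_tv_j$. Let $d$ be the least distance between two distinct elements of $\mathcal E_1$.

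Set $C_i=B_i+\varepsilon_i$, where $0<\varepsilon_i<\min\{d,(\lambda-1)B_i\}$ and *smaller* budgets receive *larger* $\varepsilon_i$. The caps lie outside $\mathcal E_1$ and are ordered in the same way as the budgets.

We claim that for each slot $t$ there is $E\in\mathcal E_t$ such that either

- $P_t=E$, or
- $P_t=E+\varepsilon_z$ for a player $z>t$ with $C_z\le P_t$.

Indeed, by (3) the price $P_t$ equals $0$, or $C_j$, or $P_j+(\theta_t-\theta_j)v_j$, for some $j>t$. The claim follows by induction from the lowest slot upwards.

Recall that $P_t\le B_t+\varepsilon_t$. In the first case $E<B_t+d$, so $P_t=E\le B_t$. In the second case $C_z\le C_t$, so $B_z<B_t$ and $\varepsilon_z>\varepsilon_t$. Then $E<B_t$, hence $E\le B_t-d$ and $P_t<B_t$. Thus every payment is within the true budget.

Finally, if $P_t\le B_i$ then $P_t<C_i$, and $w_i(t)\le P_t$ forces $\ell_i(t)\le P_t$. ∎

This assignment has the property that controls leverage. Suppose that slot $t$ is supported by a winner $j\ge t+2$. Then $C_j\ge P_t>P_{t+1}$, so
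$$P_j+(\theta_{t+1}-\theta_j)v_j=\ell_j(t+1)\le P_{t+1}\le B_{t+1}.$$
Since $P_t\le\ell_j(t)=P_j+(\theta_t-\theta_j)v_j$ and $P_j\ge0$, we obtain
$$P_t\le\Bigl(1+\frac{\Delta_t}{\theta_{t+1}-\theta_j}\Bigr)B_{t+1}.\tag{5}$$

**Lemma 4.** *If $\lambda>1$ and $\lambda\ge\rho(\theta)$, the assignment of Lemma 3 is produced by a Nash equilibrium of leverage at most $\lambda$.*

*Proof.* Put $P_0=\infty$. Each winner $s$ submits the flat bid $\min\{P_{s-1},\lambda B_s\}$. Each loser $i$ submits $(v_i,C_i)$, so that $o_i(t)=w_i(t)$. The leverage is at most $\lambda$.

We verify (2). Both $P_{t-1}$ and $\lambda B_t$ exceed $P_t$, so $o_t(t)>P_t$. A winner $i>t$ offers at most $P_{i-1}\le P_t$ for slot $t$, and a loser offers $w_i(t)\le P_t$.

It remains to find, for $t<n$, a player below $t$ who offers exactly $P_t$. Let $j>t$ support $t$.

- If $j$ is a loser, he offers $P_t$ himself.
- If $j=t+1\le k$, then $P_t\le C_{t+1}\le\lambda B_{t+1}$.
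- If $t+2\le j\le k$, then (5) gives $P_t\le(1+\Delta_t/\Delta_{t+1})B_{t+1}\le\lambda B_{t+1}$.

In the last two cases player $t+1$ offers $P_t$. Lemma 1 completes the proof. ∎

**Lemma 5.** *If $1\le\lambda<\rho(\theta)$, there is an instance, with distinct values, in which no bid profile of leverage at most $\lambda$ produces an envy-free assignment.*

*Proof.* Choose $t\le k-2$ with $\lambda<1+\Delta_t/\Delta_{t+1}$, and put $\mu=\max\{\lambda,\theta_t/\theta_{t+1}\}$. Since $\theta_{t+1}>\Delta_{t+1}$, we also have $\mu<1+\Delta_t/\Delta_{t+1}$. Take $\eta>0$ so small that $2\eta<\min_{s\le k}\Delta_s$ and that $\beta=\Delta_{t+1}+2\eta$ satisfies
$$\mu\beta<\Delta_t+\Delta_{t+1}.$$
The instance has $k$ players, with distinct values and budgets:

- $t+1$ *rich* players, with values in $[1,1+\eta/\theta_1]$ and budgets above $\theta_1$;
- one *eager* player, with value $2$ and budget $\beta$;
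- $k-t-2$ *small* players, with values below $1$ and budgets at most $\eta/\lambda$.

Suppose that a profile of leverage at most $\lambda$ produces an envy-free assignment. A small player pays at most $\eta$, so any rich or eager player below him would envy him. The small players therefore hold slots $t+3,\dots,k$. Their offers are at most $\eta$, so $P_{t+2}\le\eta$.

Suppose that the eager player holds slot $t+2$. The rich holder of slot $t+1$ does not envy him, so
$$P_{t+1}\le\eta+\Delta_{t+1}(1+\eta/\theta_1)\le\beta<2\Delta_{t+1}.$$
The eager player can then afford slot $t+1$ and strictly prefers it, a contradiction.

So a rich player $L$ holds slot $t+2$. As $L$ envies nobody, each slot $s\le t$ has
$$P_s\ge\theta_s-\theta_{t+2}\ge\Delta_t+\Delta_{t+1}>\mu\beta.$$
The eager player must therefore hold slot $t+1$, and $o_L(t+1)\le P_{t+1}\le\beta$. By (1), $o_L(t)\le\mu\beta$. The eager player offers at most $\lambda\beta$ for slot $t$, and the small players at most $\eta$. Hence $P_t\le\mu\beta$, a contradiction. ∎

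Theorem 1 follows from Lemmas 4 and 5. We add two complements. The first shows that overstating is the only kind of budget misreport required.

**Proposition 1.** *If the values are distinct, the equilibrium of Lemma 4 can be chosen with $B_i\le g_i\le\lambda B_i$ for all $i$.*

*Proof.* In Lemma 4, the only players who understate are the winners $s\ge2$ with $P_{s-1}<B_s$. Fix such an $s$.

First we show that $\ell_s(s-1)=P_{s-1}$. Envy-freeness gives $\ell_s(s-1)\le P_{s-1}$. Suppose that some $j>s$ supports slot $s-1$. Then $\ell_j-\ell_s$ is nonnegative at $s-1$, nonnegative at $j$ by (4), and nonpositive at $s$ because $C_j>P_s$. Being affine, it vanishes identically, so $v_j=v_s$, which is excluded. By (3), player $s$ himself supports slot $s-1$, and equality follows.

Next we show that $u_s>0$. Otherwise $P_s=\theta_sv_s$, which is positive and is not a cap. By (3), $\ell_j(s)=P_s=\ell_s(s)$ for some $j>s$. Now $u_j\ge0$ gives $v_j\ge v_s$, while $\ell_s(j)\le P_j=\ell_j(j)$ gives $v_j\le v_s$. This is again excluded.

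Let each such player submit $(b_s,B_s)$ instead, where $b_s=v_s-u_s/\theta_{s-1}=P_{s-1}/\theta_{s-1}$. For $t<s$ we have $\theta_tb_s\le\ell_s(t)$, so $o_s(t)\le w_s(t)\le P_t$. Moreover $o_s(s-1)=P_{s-1}$. Since $u_s>0$, we have $\theta_sb_s>\ell_s(s)=P_s$, so $o_s(s)>P_s$. Condition (2) still holds. ∎

The second complement locates the source of the threshold. In Lemma 5, player $L$ has the money to set the price of slot $t$. What stops him is (1): he cannot do so without making slot $t+1$ unaffordable to its holder.

**Proposition 2.** *Suppose that players may submit an arbitrary nonnegative offer for each slot. Then for every $\lambda>1$, every instance has an envy-free equilibrium in which no player $i$ offers more than $\lambda B_i$.*

*Proof.* Take the assignment of Lemma 3. Let player $i$ offer $\max\{w_i(t),0\}$ for each slot $t<i$, the amount $C_i$ for his own slot if he has one, and $0$ for lower slots. Then (2) follows from (3). The proof of Lemma 1 does not use the form of the offers. ∎

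## 4 Nash Equilibria of the Best Offer Auction

We now allow envy. Define
$$\sigma(\theta)=1+\max_{2\le t\le k-3}\frac{\Delta_t}{\Delta_{t+1}+\Delta_{t+2}}.$$
Then $\sigma(\theta)<\rho(\theta)$ for $k\ge3$, and $\sigma(\theta)=1$ for $k\le4$.

**Theorem 2.** *If $\lambda>1$ and $\lambda\ge\sigma(\theta)$, the best offer auction has a Nash equilibrium of leverage at most $\lambda$ in every instance.*

*Proof.* Start with the assignment of Lemma 3. Player numbers and the symbols $P_t,u_i,\ell_i,w_i$ refer to this assignment throughout. The idea is to move a supporter up by one slot, so that he can set the price himself.

Call a slot $t$ with $2\le t\le k-2$ *bad* if $P_t>\lambda B_{t+1}$ and player $t+2$ supports $t$. For a bad slot,
$$\lambda B_{t+2}\ge C_{t+2}\ge P_t>P_{t+1}.\tag{6}$$
Thus slot $t+1$ is not bad, and $B_{t+2}>B_{t+1}$.

For each bad $t$, *promote* player $t+2$ to slot $t+1$ and *demote* player $t+1$ to slot $t+2$. These exchanges are disjoint. Define new prices by
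$$Q_{t+1}=\ell_{t+2}(t+1)=P_{t+2}+\Delta_{t+1}v_{t+2}\quad\text{for bad }t,$$
and $Q_s=P_s$ for all other slots. By (6) and $C$-stability, $P_{t+2}<Q_{t+1}\le P_{t+1}$ for bad $t$. With $Q_0=\infty$, we therefore have $Q_{s-1}>P_s\ge Q_s$ for every slot $s$. The new holder of each slot $s$ has a budget of at least $P_s$.

If player $i$ now holds slot $s$, he submits the flat bid $\min\{Q_{s-1},\lambda B_i\}$, which exceeds $P_s$. Each loser $i$ submits $(v_i,C_i)$.

*No player below slot $s$ offers more than $Q_s$ for it.* This is clear for winners, and for losers when $Q_s=P_s$. Let $s=t+1$ with $t$ bad, and let $i$ be a loser. If $C_i\le P_{t+2}$, he offers less than $Q_{t+1}$. Otherwise $\theta_{t+2}v_i\le P_{t+2}\le\theta_{t+2}v_{t+2}$, and so
$$\theta_{t+1}v_i\le P_{t+2}+\Delta_{t+1}v_{t+2}=Q_{t+1}.$$

*For $s\ge2$, the largest such offer equals $Q_s$.* This is trivial for $s=n$. If $s$ is bad, the promoted player offers $P_s=Q_s$, by (6). If $s-1$ is bad, the demoted player has budget $B_s\ge Q_s$ and offers $Q_s$.

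In the remaining case $Q_s=P_s$ and player $s+1$ has not moved. Let $j>s$ support $s$. If $j$ is a loser, he offers $P_s$. If $j$ is a winner, then $P_s\le\lambda B_{s+1}$, so player $s+1$ offers $P_s$. This inequality holds for $j=s+1$ because $P_s\le C_{s+1}$, for $j=s+2$ because $s$ is not bad, and for $j\ge s+3$ by (5) and $\lambda\ge\sigma(\theta)$.

Lemma 1 now applies to the new allocation. The price of slot $1$ is at most $P_1$, and that of each slot $s\ge2$ is $Q_s$. A deviation to a higher slot $s$ costs more than $P_s$, and a deviation to a lower slot $s$ costs at least $Q_s$.

*Players who are not demoted.* Such a player $i$ has utility at least $u_i\ge0$. By envy-freeness of the original assignment, he gains nothing by moving up. To exclude downward moves, we show that
$$\ell_i(s)\le Q_s\quad\text{for every slot }s\text{ below his new slot}.\tag{7}$$
If $Q_s=P_s$, this is (4). Otherwise $s=t+1$ with $t$ bad. Then $i\le t+1$, and in fact $i\le t$, since player $t+1$ is demoted. By (4),
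$$\ell_i(t)\le P_t\le\ell_{t+2}(t),\qquad \ell_i(t+2)\le P_{t+2}=\ell_{t+2}(t+2).$$
Interpolating gives $\ell_i(t+1)\le\ell_{t+2}(t+1)=Q_{t+1}$.

*Demoted players.* Let $t$ be bad, so that player $t+1$ holds slot $t+2$ at price $P_{t+2}$. Every higher slot would cost him at least $P_t>B_{t+1}$. From (4) we get $\Delta_{t+1}v_{t+1}\ge P_{t+1}-P_{t+2}\ge\Delta_{t+1}v_{t+2}$, so $v_{t+1}\ge v_{t+2}$. His utility is therefore nonnegative. For a slot $s>t+2$, applying (7) to player $t+2$ yields
$$(\theta_{t+2}-\theta_s)v_{t+1}\ge(\theta_{t+2}-\theta_s)v_{t+2}\ge P_{t+2}-Q_s.$$
So he gains nothing by moving down. ∎

From five slots on, the bound of Theorem 2 cannot be replaced by any smaller function of $\sigma(\theta)$. In particular, no constant leverage suffices.

**Theorem 3.** *Let $k\ge5$ and $1\le\lambda<c$. There are rates $\theta$ for $k$ slots with $\sigma(\theta)=c$, and an instance in which the best offer auction has no Nash equilibrium of leverage at most $\lambda$.*

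The proof rests on the following lemma.

**Lemma 6.** *Let $k\ge5$, $\lambda\ge1$ and $\mu=\max\{\lambda,\theta_2/\theta_3\}$. Suppose that*
$$\mu(\theta_3-\theta_5)<\theta_2-\theta_4-\Delta_1 .$$
*Then there is an instance in which, at every profile of leverage at most $\lambda$, some player has a profitable deviation that declares his true budget.*

*Proof.* Take $\eta>0$ so small that $2\eta<\Delta_5$ and that $\beta=\theta_3-\theta_5+4\eta$ satisfies $\mu\beta<\theta_2-\theta_4-\Delta_1$. The instance has $k$ players, with distinct budgets:

- three *rich* players, with value $1$ and budgets above $\theta_1$;
- two *eager* players, with value $\beta/\Delta_4>1$ and budgets $\beta$ and $\beta-\eta$;
- $k-5$ *small* players, with value $1$ and budgets at most $\eta/\lambda$.

Suppose that a profile of leverage at most $\lambda$ admits no such deviation. Let $u_i$ be the utilities and $m_t$ the winning offer for slot $t$. A value-bid of $0$ guarantees nonnegative utility, so $u_i\ge0$ and all payments are within budget. By (1), the price of slot $t<k$ is at least $m_{t+1}$.

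If player $i$ is placed below slot $t$, then
$$m_t\ge\min\{B_i,\ \theta_tv_i-u_i\}.\tag{8}$$
Otherwise he could submit $(b,B_i)$ with $\theta_tb$ strictly between the two sides. He would win slot $t$ or a higher one, within budget and at a price per click of at most $b<v_i$. His utility would be at least $\theta_t(v_i-b)>u_i$.

Suppose that a small player holds a slot $t\le5$. Then some rich or eager player $i$ is below slot $5$, and (8) gives $m_t\ge\min\{B_i,\Delta_5v_i\}>\eta$. But small players offer at most $\eta$. So the rich and eager players hold the first five slots. There are two cases.

*Case 1: the eager players hold slots 4 and 5.* Applying (8) to the holder of slot $5$ gives $m_4\ge\beta-\eta$. The rich holder of slot $3$ therefore has utility at most $\theta_3-\beta+\eta=\theta_5-3\eta$.

Let him submit the value-bid $2\eta/\theta_5<1$ with his true budget. He outbids the small players for each of the first five slots, and he has only four other rivals. So he wins one of these slots, with utility at least $\theta_5-2\eta$. This is a contradiction.

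*Case 2: a rich player $L$ holds slot 4 or 5.* Then $u_L\le\theta_4$, and (8) gives $m_1,m_2\ge\theta_2-\theta_4>\lambda\beta$. So the other two rich players hold slots $1$ and $2$, and an eager player holds slot $3$.

That eager player pays at most $\beta$, so $o_L(3)\le\beta$. By (1), $L$ offers at most $\beta/\theta_3$ per click for slots $1$ and $2$. The eager and small players offer at most $\lambda\beta/\theta_2$ per click for these slots. Both bounds are at most $\mu\beta/\theta_2$.

The holder of slot $1$ has utility at most $\theta_1-m_2\le\Delta_1+\theta_4$. Let him submit his true budget and a value-bid $b$ with
$$\mu\beta<\theta_2b<\theta_2-\theta_4-\Delta_1.$$
Only one rival can beat him for slots $1$ and $2$, so he wins one of them. His utility is at least $\theta_2(1-b)>\Delta_1+\theta_4$, again a contradiction. ∎

*Proof of Theorem 3.* For a small $\delta>0$, take
$$\Delta_1=\Delta_4=\delta,\qquad\Delta_2=c-1,\qquad\Delta_3=1-\delta,\qquad\theta_k=1,$$
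and $\Delta_t=\Delta_{t-2}/(c-1)$ for $5\le t\le k-1$. In the definition of $\sigma$, the term $t=2$ equals $c-1$ and the other terms are smaller. So $\sigma(\theta)=c$.

We have $\theta_3-\theta_5=1$ and $\theta_2-\theta_4-\Delta_1=c-2\delta$. Since $\theta_3\ge2$, we also have $\mu\le\max\{\lambda,(1+c)/2\}<c$. Lemma 6 applies once $\delta$ is small enough. ∎

For example, Lemma 6 applies to $\theta=(10,9,5,4,3)$ for every $1\le\lambda<2$.

With $\lambda=1$, Lemma 6 shows that the best offer auction can lack equilibria when budgets are public. This is asserted in [8, Theorem 6], but the three-slot instance given there does have an equilibrium under best offer. If all its players submit very large value-bids, each offers his whole budget for every slot. Nobody can then move up, and the values in that instance are so high that nobody wishes to move down. Lemma 6 supplies a proof of the assertion.

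## 5 The Budget-Conscious by Bid Auction

Theorem 4 of [8] states that this auction always has an envy-free equilibrium. Its proof relies on the assertion that bids producing an envy-free assignment form an equilibrium. This overlooks a deviation: a winner may drop behind other players in the bid order, keep his slot, and pay less. In fact, no amount of leverage guarantees stability here.

**Theorem 4.** *There is an instance with five slots and six players in which the budget-conscious by bid auction has no pure Nash equilibrium, even with unrestricted budget-bids.*

*Proof.* Let $\theta_s=4^{-s}$ for $s=1,\dots,5$. Give the players distinct budgets in $[1,2]$ and values above $4^5$. Suppose that there is an equilibrium, and let $X$ be a player without a slot.

Each slot $s$ must be held by a player $W_s$ whose value-bid is at least $4^s$. Otherwise $X$ could submit $(4^s,1)$, which makes him eligible exactly for slots $s,\dots,5$. The players ahead of him would choose as before, and none of them would take $s$. He would obtain slot $s$ for a total of at most $1$, and gain.

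Equilibrium payments are within budget, so $W_s$ pays at most $2\cdot4^s$ per click. Every player behind $W_s$ therefore bids at most $2\cdot4^s<4^{s+1}$. Hence the winners appear in the order $W_5,W_4,\dots,W_1$. Wherever $X$ stands, some three winners $W_{s+1},W_s,W_{s-1}$ are consecutive in the bid order. In particular, $W_{s+1}$ pays at least $4^s$ per click.

Let $W_{s+1}$ submit $b=3\cdot4^{s-1}$ and $g=\theta_{s+1}b$ instead. He stays ahead of everyone who was behind $W_{s-1}$. The players now ahead of him are his former predecessors, $W_s$, and possibly $W_{s-1}$. His former predecessors choose as before. So do $W_s$ and, if he is ahead, $W_{s-1}$, because the only newly available slot is below their choices. Thus $W_{s+1}$ keeps slot $s+1$ and pays at most $b<4^s$ per click, a contradiction. ∎

## 6 Discussion

In the best offer auction, a budget-bid does two jobs. It limits its owner's spending, and it helps to set the price of the slot above. Theorem 1 measures exactly how far the second job can force a declaration beyond the true budget. One consequence is that, for every vector of three or more click-through rates, a ban on overstated budgets leaves some instance with no envy-free equilibrium.

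For equilibria that need not be envy-free, Theorems 2 and 3 match in the worst case for each value of $\sigma(\theta)$. The exact threshold for a given vector of five or more rates remains open. Equally spaced rates are a natural first case: Theorem 2 gives $3/2$, and we do not know whether every $\lambda>1$ suffices. It would also be interesting to know whether mixed strategies reduce the leverage required.
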